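# A Short Proof of Ergodicity for Hypergraph Configuration Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random hypergraphs with prescribed degrees and edge dimensions are commonly sampled by reshuffling two edges at a time. Chodrow's sampling theorem says that this chain converges to the stub-labeled configuration model. We give a short, self-contained proof. It rests on one observation: a stub can always be swapped into an edge at least as large as its own, so when two hypergraphs disagree about a stub, one of them can give way. The proof needs no hypothesis on the edge dimensions. We also deduce the vertex-labeled sampling theorem, with a necessary correction to its acceptance probability.

---

A null model for polyadic data is useful only if one can draw samples from it. For hypergraphs with fixed degree and dimension sequences, Chodrow [2] proposed a Markov chain that picks two edges and redistributes their contents at random. The chain remains in current use [9]. Its justification is the main theorem of [2], Theorem 1 there, which asserts that the chain is irreducible, reversible and aperiodic, with the intended equilibrium.

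The difficulty is irreducibility. No edge may contain a node twice, and this constraint can block a move toward a given target. In this article we avoid the obstruction by letting the target move as well. A comparison of two edge sizes decides which hypergraph to alter, and a single swap then settles the position of a stub.

### Outline

Section 1 reviews earlier connectivity arguments, and Section 2 defines the models. In Section 3 we prove the main theorem, derive its vertex-labeled companion, and recover Ryser's theorem on binary matrices. Section 4 summarizes the simplification.

## 1. Swaps in Graphs, Matrices, and Hypergraphs

The argument in [2] extends one for graphs [4]. It builds the edges of a target hypergraph one at a time, by gathering the required stubs into an edge of the correct size. This step is not always available. Write $v_1,v_2,\dots$ for the stubs of a node $v$, and consider

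$$
S=\big\{\{v_1\},\{a_1,v_2\},\{b_1,c_1\}\big\},\qquad
S'=\big\{\{a_1\},\{b_1,v_2\},\{c_1,v_1\}\big\}. \tag{1}
$$

Building $\{a_1\}$ from the first two edges of $S$ leaves the forbidden edge $\{v_1,v_2\}$. A complete proof must deal with such collisions.

The shortest complete route that we know of passes through incidence matrices, or equivalently bipartite graphs, a possibility noted in [2]. Ryser's theorem [13] says that binary matrices with equal margins are connected by $2\times2$ interchanges. It underlies the ergodicity of the Curveball chain [1], and the recent spectral gap bound of Fu, Qin and Wang [5] also takes it as input. One proof, in the manner of Havel [7] and Hakimi [6], repeatedly sorts by residual degree and drives every realization to a canonical one [12]. Another decomposes the difference of two realizations into alternating cycles, and gives sharp distance formulas [3]. In either case a second step must restore the stub labels. Kraakman and Stegehuis [8], who treat directed hypergraphs, likewise handle labels and connectivity separately.

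We borrow from this literature. The pigeonhole step and the deletion of one node at a time come from the Havel–Hakimi argument. Altering both ends of a path to increase their overlap is a familiar device, used for matroid bases in [10]. Reversibility of conditional resampling and aperiodicity by holding are standard [5, 8], and multiplicity corrections for vertex-labeled models appear in [2, 4, 8]. Our contribution is the rule in Lemma 1 for deciding which end moves, applied directly to labeled stubs.

## 2. Stub- and Vertex-Labeled Models

Fix a set $V$ of $n$ nodes, positive degrees $\mathbf d=(d_v)_{v\in V}$, and positive edge dimensions $\mathbf k=(k_1,\dots,k_m)$. We take $m\ge2$, so that there are two edges to reshuffle. Each node $v$ has $d_v$ distinct *stubs*.

**Definition 1 (State Spaces).** A *stub-labeled hypergraph* is a partition of the stubs into *edges* of sizes $k_1,\dots,k_m$, none of which contains two stubs of one node. Let $\mathcal S$ be the set of these partitions, assumed nonempty. The map $g$ replaces each stub by its node, turning $S\in\mathcal S$ into a multiset of subsets of $V$. Its image $\mathcal H$ is the set of all nondegenerate hypergraphs with sequences $\mathbf d$ and $\mathbf k$. Parallel edges are allowed.

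**Definition 2 (Configuration Models [2]).** Let $\lambda$ be uniform on $\mathcal S$. The *stub-labeled model* is $\mu=\lambda\circ g^{-1}$. The *vertex-labeled model* $\eta$ is uniform on $\mathcal H$.

## 3. Sampling

**Definition 3 (Pairwise Reshuffle [2]).** Given $S_t\in\mathcal S$, choose two distinct edges uniformly at random. Draw $S_{t+1}$ uniformly from the states that contain the other $m-2$ edges.

If $N(R)$ denotes the number of states containing a set $R$ of edges, the transition kernel is

$$
p(S'\mid S)=\binom m2^{-1}\sum_{\substack{R\subseteq S\cap S'\\ |R|=m-2}}\frac1{N(R)}. \tag{2}
$$

A *swap* exchanges two stubs lying in different edges, provided that no edge then has two stubs of one node. Every swap is a possible reshuffle, and the inverse of a swap is a swap. For the sake of induction, the following lemma permits empty edges.

**Lemma 1.** *Let $S=(\Delta_1,\dots,\Delta_m)$ and $S'=(\Delta'_1,\dots,\Delta'_m)$ be stub-labeled hypergraphs on the same stubs, listed so that $|\Delta_i|=|\Delta'_i|=k_i$ for all $i$. Then $S$ and $S'$ are joined by at most $\sum_v d_v$ swaps.*

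*Proof.* We induct on $n$, the case $n=0$ being trivial. Since swaps are invertible, we may apply them to either hypergraph.

Fix a node $v$. Suppose that $S$ and $S'$ disagree about a stub $x$ of $v$, so that $x\in\Delta_i$ and $x\in\Delta'_j$ with $i\ne j$. Exchanging the roles of $S$ and $S'$ if necessary, assume $k_i\le k_j$. Choose $y\in\Delta_j$ as follows.

- If $\Delta_j$ contains a stub of $v$, let $y$ be that stub. The hypergraphs disagree about $y$, because $\Delta'_j$ contains $x$ and so cannot contain $y$.
- Otherwise $\Delta_j$ meets $k_j$ nodes other than $v$, while $\Delta_i$ meets only $k_i-1<k_j$. Let $y$ be a stub whose node is absent from $\Delta_i$.

In both cases, exchanging $x$ and $y$ in $S$ is a swap. It creates agreement about $x$ and destroys no agreement about a stub of $v$. After at most $d_v$ swaps, the hypergraphs therefore agree about every stub of $v$.

Delete these stubs from both. Corresponding edges still have equal sizes, so by induction at most $\sum_{u\ne v}d_u$ swaps join what remains. These are still swaps when the stubs of $v$ are put back. $\square$

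In example (1), the stub $a_1$ cannot enter the first edge of $S$. The lemma instead moves it into the second edge of $S'$.

**Theorem 1.** *The chain $\{S_t\}$ is irreducible, aperiodic, and reversible with respect to $\lambda$. From any initial state, the law of $S_t$ converges to $\lambda$ and the law of $H_t=g(S_t)$ converges to $\mu$.*

*Proof.* Formula (2) is symmetric in $S$ and $S'$, which gives reversibility. It is positive when $S'=S$, which gives aperiodicity. Lemma 1 gives irreducibility. A finite, irreducible, aperiodic chain converges to its stationary distribution from any start [11, Theorem 4.9]. Hence the law of $S_t$ tends to $\lambda$, and that of $g(S_t)$ tends to $\lambda\circ g^{-1}=\mu$. $\square$

This proves Theorem 1 of [2] in full, without its assumption that two edges have dimension at least two.

We turn to the vertex-labeled model. Let $m_A$ be the multiplicity of the node set $A$ in the current hypergraph. When the two chosen edges have node sets $A$ and $B$, accept their reshuffle with probability

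$$
\alpha=\frac{w(|A\cap B|)}{m_Am_B}, \tag{3}
$$

and otherwise stay put. Here $w$ is any positive function for which $\alpha$ never exceeds $1$. The choice $w\equiv1$ always qualifies.

**Theorem 2.** *Under rule (3), $H_t=g(S_t)$ is an irreducible, aperiodic Markov chain that is reversible with respect to $\eta$. Its law converges to $\eta$.*

*Proof.* Let $F$ be the set of unordered pairs of node sets with the same union, intersection and sizes as $\{A,B\}$. A reshuffle proposes a member of $F$. Permuting the stubs of the unshared nodes in the two edges permutes the equally likely outcomes and acts transitively on $F$, so the proposal is uniform on $F$. Both proposal and acceptance thus depend only on $H_t$, and $\{H_t\}$ is Markov. Since $\alpha>0$, it inherits irreducibility and positive holding probabilities from the chain of Theorem 1.

Suppose that replacing $\{A,B\}$ by $\{A',B'\}\in F$ turns $H$ into $H'\ne H$. Then $A\ne B$, since otherwise $|F|=1$. Either member of a pair in $F$ determines the other, so these two pairs share no member. It follows that $\{A,B\}$ is the multiset difference $H\setminus H'$, and exactly $m_Am_B$ choices of edges can lead to $H'$. The transition probability is

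$$
\frac{m_Am_B}{\binom m2}\cdot\frac1{|F|}\cdot\frac{w(|A\cap B|)}{m_Am_B}
=\frac{w(|A\cap B|)}{\binom m2\,|F|}.
$$

The reverse move has the same $F$ and the same intersection, hence the same probability. This proves reversibility, and convergence follows as before. $\square$

Theorem 2 of [2] uses $w(j)=2^j$. Our statement covers that choice whenever (3) is a probability, and covers the rescaling $w(j)=2^{\,j-\max_i k_i}$ in all cases.

Some such adjustment is needed, because capping $\alpha$ at $1$, as Algorithm 2 of [2] in effect does, can change the equilibrium. For example, take $(d_v,d_a,d_b,d_c)=(3,2,1,1)$ and $\mathbf k=(2,2,3)$. Writing edges as words, $\mathcal H$ consists of

$$
\{va,va,vbc\},\qquad \{va,vb,vac\},\qquad \{va,vc,vab\},
$$

which have $6$, $12$ and $12$ stub-labelings. Here $2^{|A\cap B|}\ge m_Am_B$ for every pair of edges, so the capped rule accepts every proposal. By Theorem 1 its equilibrium is $(1/5,2/5,2/5)$, which is not $\eta$.

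### 3.1. Connections to Binary Matrices

We have not used Ryser's theorem. In fact it follows from Lemma 1.

**Proposition 1 (Ryser [13]).** *Two binary matrices with the same row and column sums are joined by interchanges of submatrices $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)\leftrightarrow\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.*

*Proof.* Read rows as nodes and columns as edges. In each matrix, label the ones in row $v$ by the stubs of $v$, and apply Lemma 1. A swap of two stubs of one node leaves the matrix unchanged, and any other swap is an interchange. $\square$

## 4. Discussion

The proof of Theorem 1 consists of formula (2) and one induction. Its only outside ingredient is the convergence theorem for finite Markov chains. Compared with [2], it needs no count of reshuffles and no cycles of coprime lengths, and every move is checked to preserve nondegeneracy. Compared with the route through Ryser's theorem, it needs no sorting, canonical realization or alternating cycles. It also needs no separate relabeling stage, since the swap that places a node places the correct stub.

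Our results concern convergence and do not bound its rate. For rates, see the spectral gap theorem for binary matrices in [5] and the empirical estimates for hypergraphs in [9].
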